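# Goal certification, coherent loss and the constant $k^k/k!$

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimal coherent loss of Yang, Sim and Xu is the tightest quasi-convex upper bound on the fraction of missed goals among bounds that ignore the order of the goals. Without order invariance, no tightest bound exists. We therefore ask which bound is *most likely* to certify that fewer than $k$ of $n$ random goals are missed. We prove a comparison theorem for Poisson processes, and deduce that the coherent loss is asymptotically optimal among *all* quasi-convex bounds in two regimes. For i.i.d. log-concave premia, no bound improves its probability of certification by more than $O((k+\ln n)^2\ln n/n)$. For Laplace premia, no bound certifies with probability above $2^{-n}k^k/k!$, and the coherent loss attains this value up to a factor $1-O(k^2/n)$. In particular, a convex subset of the cross-polytope whose volume exceeds that of $k^k/k!$ orthants contains a point with $k$ zero coordinates. This constant is independent of the dimension and is sharp for every $k$.

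**Keywords** Goal scoring · Coherent loss · CVaR · Stochastic dominance · Poisson process · Cross-polytope

**Mathematics Subject Classification** 90C29 · 60E15 · 52A40

## 1 Introduction

Since Simon [12], decisions have often been judged by whether they reach prescribed aspiration levels. When there are many goals, the natural loss is the number that are missed. Misclassified training points and violated scenarios of a chance constraint are standard examples. This loss is not convex, so in practice it is replaced by an upper bound with convex level sets.

Yang, Sim and Xu [15] identified a best such bound, the *minimal coherent loss*. It certifies that fewer than $k$ goals are missed precisely when the $k$ smallest premia have a nonnegative sum. Its optimality rests on the axiom of *order invariance*. Tractability does not require this axiom: a decision maker may weight her goals, or give some of them up in advance, and still solve a convex problem.

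Once the axiom is dropped, different bounds are best at different premium vectors. This suggests a probabilistic question:

> *Among all quasi-convex upper bounds on the goal miss, which one is most likely to certify that fewer than $k$ goals are missed?*

Geometrically, we seek the convex set of largest measure whose points all have fewer than $k$ negative coordinates. Symmetry of the measure does not settle the matter. In Sect. 4.4 we give i.i.d. premia for which an asymmetric bound is substantially better than the coherent loss.

We show that under natural assumptions on the law of the premia, the asymptotic optimality of the coherent loss needs no axiom besides quasi-convexity. Our approach is to replace each premium by a Poisson process of which it is the least point. The identity of a goal then becomes an independent random mark, which Jensen's inequality allows us to average out. This gives approximate first-order stochastic dominance when misses are rare (Theorem 2), and a sharp dimension-free inequality when they are frequent (Theorem 3).

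Section 2 defines the problem and discusses earlier work. Section 3 states the main results, and Sect. 4 applies them to chance constraints and convex geometry. The three theorems are proved in Sect. 5, and Sect. 6 concludes.

**Notations** Vectors are in boldface, $\mathbf e$ is the all-ones vector, and $\mathbf e_a$ is the $a$-th unit vector. We write $[n]=\{1,\dots,n\}$, and $x_{(1)}\le\dots\le x_{(n)}$ for the sorted entries of $\mathbf x$. The number of negative entries of $\mathbf x$ is $\nu(\mathbf x)$.

## 2 Goal certification

We use the model of [15] with disjoint goals. There are $m$ subtasks with premia $\mathbf u\in\mathbb R^m$, and the goals $\mathcal G_1,\dots,\mathcal G_n$ partition $[m]$. The premium of goal $i$ is $\tilde u_i=\min_{j\in\mathcal G_i}u_j$. The *goal miss* and the *minimal coherent loss* are

$$\varrho(\mathbf u)=\frac{\nu(\tilde{\mathbf u})}{n},\qquad \overline\rho(\mathbf u)=\frac1n\max\Big\{t:\sum_{i=1}^t\tilde u_{(i)}<0\Big\},$$

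where an empty maximum is zero. Thus, for $k\in[n]$,

$$\overline\rho(\mathbf u)<k/n\iff \tilde u_{(1)}+\dots+\tilde u_{(k)}\ge0. \tag{1}$$

**Definition 1** *(Safe Bound)* A *safe bound* is a quasi-convex function $\rho:\mathbb R^m\to\mathbb R$ with $\rho\ge\varrho$.

The inequality $\rho(\mathbf u)<k/n$ certifies that fewer than $k$ goals are missed, and we wish to maximize its probability. The bound may be tailored to $k$ and to the law of $\mathbf u$. For singleton goals, that is, $\mathcal G_i=\{i\}$, every convex set $K$ on which $\nu<k$ is such a level set: take $\rho=(k-1)/n$ on $K$ and $\rho=1$ elsewhere.

Condition (1) is a constraint on the empirical conditional value at risk (CVaR), and $\overline\rho$ is a discrete form of the buffered probability of exceedance [7]. The classical optimality results for CVaR restrict its competitors. They are built from a convex function of one variable in [9], law invariant in [4, Chap. 4], and order invariant in [15]. Rescaling individual constraints [1] or scenarios [5] can improve the CVaR approximation. Indeed, Jiang and Chen [5] show that a scaling fitted to the realized instance can make it exact. Our results limit what any choice made before seeing the premia can gain. When $m=n=k$, the problem concerns a single weighted sum, for which Proschan's peakedness theorem [11] gives the optimality of equal weights under a log-concave law symmetric about a positive center.

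On the geometric side, convex versions of the Sauer–Shelah lemma [13,14] find cubes in coordinate projections of large sets. Theorem 4.1 of Vershynin [14] is the closest to our setting, but it does not specify the position of the cube. For our question, counting orthants gives the bound $\sum_{j<k}\binom nj$, and we know of no published dimension-free bound. The number $k^k/k!$ appears in the volume of the CVaR-norm ball [2, Theorem 3.4]. It is also the volume of Ehrhart's simplex [3] in dimension $k-1$.

The following examples show the variety of safe bounds.

**Example 1: cumulative losses.** If each $\phi_i$ is a non-increasing convex upper bound on the 0–1 loss, then $\frac1n\sum_i\phi_i(\tilde u_i)$ is safe.

**Example 2: scaled coherent loss.** For any $\boldsymbol\alpha>\mathbf 0$, the function $\overline\rho(\alpha_1u_1,\dots,\alpha_mu_m)$ is safe.

**Example 3: priority lists.** The function $\frac1n\max\{i:\tilde u_i<0\}$ is safe. It certifies fewer than $k$ misses by giving up the first $k-1$ goals and insisting on the others. At any given $\mathbf u$, some ordering of the goals makes it equal to $\varrho(\mathbf u)$. Since $\varrho$ is not quasi-convex for $n\ge2$, there is no pointwise smallest safe bound.

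## 3 Coherent loss without order invariance

### 3.1 Weighting rules and comparison theorem

Fix a safe bound $\rho$ and $k\in[n]$. Call $S\subseteq[m]$ a *transversal* if it consists of $k$ subtasks from $k$ different goals.

**Lemma 1** *For each transversal $S$ there is a nonzero vector $\mathbf w^S\ge\mathbf 0$, supported in $S$, such that $\rho(\mathbf u)<k/n$ implies $\mathbf u^\top\mathbf w^S\ge0$.*

*Proof* We may assume that the convex set $\{\rho<k/n\}$ is nonempty. It is disjoint from the convex cone $\{\mathbf u:u_j<0\ \forall j\in S\}$, so a nonzero linear functional separates the two sets and is bounded above on the cone. Its coefficients must be nonnegative and vanish outside $S$. Its supremum over the cone is then zero. □

The weights of different transversals may be unrelated. We compare all of them with equal weights simultaneously, in the following model.

Let $h:\mathbb R\to[0,\infty]$. By a *Poisson process with intensity $h$* we mean the first coordinates of a unit-rate Poisson process on $\{(x,z):0<z<h(x)\}$. Let $\Pi_1,\dots,\Pi_m$ be independent processes of this kind, and let $\Pi$ be their union. A point of $\Pi_j$ carries the *mark* $j$.

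**Definition 2** *(Weighting Rule)* A *weighting rule* is a map $\mathbf v:[m]^k\to\mathbb R^k_+\setminus\{\mathbf 0\}$. The process $\Pi$ *passes* $\mathbf v$ if

$$\sum_{a=1}^k v_a(\theta_1,\dots,\theta_k)\,x_a\ge0$$

for every ordered tuple of distinct points $x_1,\dots,x_k$ of $\Pi$, where $\theta_a$ is the mark of $x_a$.

The constant rule $\mathbf e$ corresponds to the coherent loss.

**Theorem 1** (Comparison Theorem) *If $h$ is non-decreasing, then every weighting rule $\mathbf v$ satisfies*

$$\mathbb P[\Pi\text{ passes }\mathbf v]\le\mathbb P[\Pi\text{ passes }\mathbf e].$$

The proof is in Sect. 5.1. Its idea is that, given all other points, the constraints on one point amount to a lower threshold. Averaging the weights over the mark of that point does not increase the mean threshold, and the cumulative intensity is convex. Hence the marks can be removed one at a time. The weights that remain can then be randomized and averaged again.

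To apply the theorem, suppose that each $\Pi_j$ almost surely has a least point $U_j$. Define the events

- $D$: $\mathbf U^\top\mathbf w^S\ge0$ for every transversal $S$;
- $A_i$: any two distinct points of $\bigcup_{j\in\mathcal G_i}\Pi_j$ have a nonnegative sum.

**Lemma 2** *If $h$ is non-decreasing, then $\mathbb P[D\cap A_1\cap\dots\cap A_n]\le\mathbb P[\Pi\text{ passes }\mathbf e]$.*

*Proof* If $\theta_1,\dots,\theta_k$ form a transversal $S$, put $v_a(\theta_1,\dots,\theta_k)=w^S_{\theta_a}$. Otherwise choose $a\ne a'$ such that $\theta_a$ and $\theta_{a'}$ belong to the same goal, and put $\mathbf v(\theta_1,\dots,\theta_k)=\mathbf e_a+\mathbf e_{a'}$. Constraints of the first kind hold on $D$, because $x_a\ge U_{\theta_a}$. Those of the second kind hold on $\bigcap_iA_i$. Now apply Theorem 1. □

### 3.2 Rarely missed goals

When misses are rare, the events $A_i$ are almost certain, and the comparison carries over to the premia.

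**Theorem 2** *Let $u_1,\dots,u_m$ be i.i.d. with density $f$ and distribution function $F$. Assume that the hazard rate $f/(1-F)$ is non-decreasing on $\{F<1\}$, and that $q_i=\mathbb P[\tilde u_i<0]\le1/2$ for all $i$. Let $\epsilon_i=\mathbb P[\tilde u_i+\tilde u_i'<0]$, where $\tilde u_i'$ is an independent copy of $\tilde u_i$. Then, for every safe bound $\rho$ and every $t\in\mathbb R$,*

$$\mathbb P[\overline\rho(\mathbf u)\le t]\ \ge\ \mathbb P[\rho(\mathbf u)\le t]\,\prod_{i=1}^n(1-\epsilon_i). \tag{2}$$

*If $f$ is log-concave, then the assumption on the hazard rate holds, and $\epsilon_i\le q_i^2\big(1+2\ln(1/q_i)\big)$.*

The last expression is read as zero when $q_i=0$. The error in (2) is multiplicative, so the inequality remains informative when both probabilities are very small.

### 3.3 Frequently missed goals

When the magnitudes of the premia are exponential, conditioning on the events $A_i$ reproduces the law of the premia, and we obtain a sharp inequality. Define

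$$Q_k(\kappa)=\frac1{k!}\sum_{j=0}^k\binom kj(\kappa-1)^j(k-j)^k .$$

For instance, $Q_2(\kappa)=1+\kappa$, $Q_3(\kappa)=1+3\kappa+\kappa^2/2$ and $Q_k(1)=k^k/k!$.

**Theorem 3** *Consider $n$ singleton goals. Let $0<q\le1/2$ and $\kappa=q/(1-q)$. Let the premia be i.i.d. with density $qe^{x}$ for $x<0$ and $(1-q)e^{-x}$ for $x\ge0$. For every $k\in[n]$ the following hold.*

1. *Every safe bound satisfies $\mathbb P[\rho(\mathbf u)<k/n]\le(1-q)^nQ_k(\kappa)$.*
2. *The minimal coherent loss satisfies $\mathbb P[\overline\rho(\mathbf u)<k/n]\ge\big(1-\frac{3k^2}{2n}\big)(1-q)^nQ_k(\kappa)$.*

Here $(1-q)^n$ is the probability of attaining every goal. For fixed $k$ and $q$, tolerating $k-1$ misses multiplies the true probability of success by a factor of order $n^{k-1}$. A convex certificate captures at most the constant factor $Q_k(\kappa)$.

Safe bounds remain safe when their arguments are rescaled. By conditioning, Claim 1 therefore also holds for premia $\sigma_iu_i$, where $\boldsymbol\sigma>\mathbf 0$ is any random vector independent of $\mathbf u$. This covers unequal scales, and many heavy-tailed and dependent magnitudes.

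## 4 Applications

All goals in this section are singletons.

### 4.1 Example: sampled chance constraints

Fix a decision, and let $u_i$ be the slack of a constraint in the $i$-th sampled scenario. The next result compares CVaR with every convex inner approximation, expressed in the slacks, of the requirement that fewer than $k$ scenarios be violated.

**Corollary 1** *If the premia are i.i.d. with any log-concave density, then for every safe bound $\rho$ and $k\in[n]$,*

$$\mathbb P[\rho(\mathbf u)<k/n]-\mathbb P[\overline\rho(\mathbf u)<k/n]\le\delta_{n,k}\triangleq\frac{(2k+8\ln n)^2(1+2\ln n)}{n}.$$

*Proof* Let $q=\mathbb P[u_1<0]$ and $\Lambda=2k+8\ln n$. We may assume $\Lambda\le n/2$, as otherwise $\delta_{n,k}\ge1$. If $nq\le\Lambda$, Theorem 2 bounds the difference by $nq^2(1+2\ln(1/q))$. This expression increases with $q$, so it is at most $\delta_{n,k}$. If $nq>\Lambda$, the Chernoff bound gives

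$$\mathbb P[\rho(\mathbf u)<k/n]\le\mathbb P[\nu(\mathbf u)\le nq/2]\le e^{-nq/8}\le1/n.\qquad\square$$

In the language of risk, let $\mathbf L$ be a vector of i.i.d. losses with a log-concave density. Let $R$ be any quasi-convex function on $\mathbb R^n$ that dominates the $k$-th largest entry. Applying the corollary to $\mathbf u=s\mathbf e-\mathbf L$ and the convex set $\{\mathbf u:R(s\mathbf e-\mathbf u)\le s\}$ gives

$$\mathbb P[R(\mathbf L)\le s]\le\mathbb P\Big[\tfrac1k\big(L_{(n-k+1)}+\dots+L_{(n)}\big)\le s\Big]+\delta_{n,k}\qquad\forall s\in\mathbb R.$$

Thus, for $k=o(\sqrt{n/\ln n})$, empirical CVaR is asymptotically the stochastically smallest quasi-convex majorant of empirical value at risk. No law invariance is assumed.

### 4.2 Connection with convex geometry

Let $B_1^n=\{\mathbf x:\|\mathbf x\|_1\le1\}$. Its intersection with each orthant has volume $1/n!$.

**Corollary 2** *Let $k\in[n]$, and let $K\subseteq B_1^n$ be convex with*

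$$\operatorname{vol}(K)>\frac{k^k}{k!}\cdot\frac1{n!}.$$

*Then $K$ contains a point with at least $k$ negative coordinates, and a point with at least $k$ zero coordinates. For each $k$ and each conclusion, $k^k/k!$ is the smallest constant valid in all dimensions.*

*Proof* Suppose that either conclusion fails. By separation, every $k$-set $S$ supports a nonzero vector $\mathbf w^S$, possibly with negative entries, such that $K$ lies in the cone $C=\{\mathbf x:\mathbf x^\top\mathbf w^S\ge0\ \forall S\}$. Let $\mu$ have density $2^{-n}e^{-\|\mathbf x\|_1}$. Since $C$ is a cone, $\mu(C)=2^{-n}n!\operatorname{vol}(C\cap B_1^n)$.

Fix $i$, and replace $w^S_i$ by $|w_i^S|$ for all $S$. Each nonempty section of $C$ parallel to $\mathbf e_i$ is an interval $[-r,r']$, whose endpoints may be infinite. The replacement turns it into $[-\min\{r,r'\},\infty)$, which contains either the old section or its mirror image. Hence the measure does not decrease.

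After doing this for every $i$, all weights are nonnegative, so no point of the resulting cone has $k$ negative coordinates. Theorem 3 with $q=1/2$ gives $\mu(C)\le2^{-n}k^k/k!$, a contradiction.

For sharpness, take $K=\{\mathbf x\in B_1^n:x_{(1)}+\dots+x_{(k)}>0\}$. No point of this convex set has $k$ nonpositive coordinates. By Theorem 3, $n!\operatorname{vol}(K)\to k^k/k!$ as $n\to\infty$. □

### 4.3 Example: Gaussian premia

We have not determined the sharp constant for centered Gaussian premia. An induction on the dimension, in the spirit of [8], comes within a factor $\sqrt k$ of it.

**Proposition 1** *If the premia are independent, with densities that are unimodal and symmetric about zero, then every safe bound satisfies $\mathbb P[\rho(\mathbf u)<k/n]\le2^{-n}e^{k-1}$.*

*Proof* Such densities are mixtures of uniform densities on symmetric intervals. After rescaling, it suffices to show that a convex set $K\subseteq[-1,1]^n$ on which $\nu<k$ has volume at most $e^{k-1}$. We prove this for all $k\ge1$ by induction on $n$. The cases $n=0$ and $k=1$ are trivial.

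The volume $g(s)$ of the section at $x_n=s$ is log-concave by the Brunn–Minkowski inequality. By induction, $g\le e^{k-1}$ everywhere and $g\le e^{k-2}$ on $(-\infty,0)$. If $g$ vanishes on one side of zero, we are done. Otherwise $\ln g$ is continuous at zero and has a supergradient $a$ there, so

$$g(s)\le e^{k-1}\min\{1,e^{as-1}\}.$$

The integral of this minimum over $[-1,1]$ equals $1-e^{-|a|-1}/|a|$ if $|a|\ge1$, and is at most $1-e^{-2}$ otherwise. □

Stirling's bound gives $e^{k-1}\le\sqrt k\,k^k/k!$. The remark ending Sect. 5.3 shows that, for standard Gaussian premia, the coherent loss asymptotically achieves at least $2^{-n}k^k/k!$.

### 4.4 Role of the assumptions

*The product in (2) cannot be removed.* Let $n=k=2$ and $u_i=\ln2-Z_i$, with independent standard exponential variables $Z_i$. The priority list certifies with probability $1/2$. The coherent loss certifies with probability $(3-2\ln2)/4<0.41$.

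*Theorem 2 fails for general i.i.d. premia.* Let $k=2$, and let $u_i$ take the values $-1$, $1/2$ and $3^n$ with probabilities $1/n$, $1/n$ and $1-2/n$. Then $\sum_i\epsilon_i=3/n\to0$. The coherent loss certifies when no premium is $-1$, or when exactly one is $-1$ and none is $1/2$. The probability of this tends to $e^{-1}+e^{-2}\approx0.50$. The scaled loss with $\alpha_i=3^i$ also tolerates premia equal to $1/2$ that come after the missed goal. Its probability of certification tends to $e^{-1}+\int_0^1e^{-1-s}ds\approx0.60$.

*Theorem 3 needs a restriction on $q$.* For $k=3$, the priority list certifies with probability $(1-q)^n(1+\kappa)^2$. This exceeds $(1-q)^nQ_3(\kappa)$ when $q>2/3$.

## 5 Proofs of technical results

### 5.1 Proof of Theorem 1

The case $k=1$ is trivial, so let $k\ge2$. We begin with a version for finitely many points. Fix $M\ge1$ and $b>0$, and put

$$B=(k-1)Mb,\qquad \mathbf V=\{\mathbf w\in(0,\infty)^k:w_a\le Mw_{c}\ \ \forall a,c\}.$$

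The set $\mathbf V$ is convex and is invariant under positive scaling and permutations of coordinates.

Let $X_1,\dots,X_N$ be i.i.d. on $[-b,B]$, with a density that is non-decreasing on this interval. Their distribution function $G$ is continuous, and is convex on $(-\infty,B]$. Let $\theta_1,\dots,\theta_N$ be i.i.d. marks in an arbitrary probability space $\Theta$, independent of $\mathbf X$. For measurable $\mathbf v:\Theta^k\to\mathbf V$, define

$$p(\mathbf v)=\mathbb P\big[\mathbf v(\theta_{i_1},\dots,\theta_{i_k})^\top\mathbf X_I\ge0\ \text{ for all }I=\{i_1<\dots<i_k\}\subseteq[N]\big],$$

where $\mathbf X_I=(X_{i_1},\dots,X_{i_k})^\top$. For constant $\mathbf v$, this does not depend on the mark space.

**Lemma 3** *We have $p(\mathbf v)\le p(\mathbf e)$.*

*Proof* We may assume $N\ge k$.

**Step 1: removing the marks.** Let $\mathbf v^{(0)}=\mathbf v$, and for $a=1,\dots,k$ define

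$$\mathbf v^{(a)}(\theta_{a+1},\dots,\theta_k)=\mathbb E_{\theta_a}\left[\frac{\mathbf v^{(a-1)}(\theta_a,\dots,\theta_k)}{v^{(a-1)}_a(\theta_a,\dots,\theta_k)}\right].$$

The integrand lies in the compact convex set $\{\mathbf w\in\mathbf V:w_a=1\}$, and hence so does $\mathbf v^{(a)}$. The last of these maps is a constant vector, which we denote by $T\mathbf v$. Since $\mathbf v^{(a-1)}$ does not depend on $\theta_1,\dots,\theta_{a-1}$, unwinding the recursion gives

$$T\mathbf v=\mathbb E\big[\omega\,\mathbf v(\theta_1,\dots,\theta_k)\big],\qquad \omega=\prod_{a=1}^k\frac1{v_a^{(a-1)}(\theta_a,\dots,\theta_k)}>0. \tag{3}$$

We claim that

$$p(\mathbf v)\le p(T\mathbf v). \tag{4}$$

For $j=0,\dots,N$, let $E_j$ be the event that every $I$ satisfies

$$\mathbf v^{(a)}(\theta_{i_{a+1}},\dots,\theta_{i_k})^\top\mathbf X_I\ge0,\qquad\text{where }a=|I\cap[j]|.$$

Then $\mathbb P[E_0]=p(\mathbf v)$ and $\mathbb P[E_N]=p(T\mathbf v)$. It suffices to prove $\mathbb P[E_{j-1}]\le\mathbb P[E_j]$.

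Condition on all $(X_i,\theta_i)$ with $i\ne j$. The constraints with $j\notin I$ are the same in both events and are now decided. If $j\in I$, say $j=i_a$, then the constraint in $E_{j-1}$ reads

$$X_j\ge L_I(\theta_j)\triangleq-\sum_{c\ne a}\frac{v_c^{(a-1)}(\theta_j,\theta_{i_{a+1}},\dots,\theta_{i_k})}{v_a^{(a-1)}(\theta_j,\theta_{i_{a+1}},\dots,\theta_{i_k})}\,X_{i_c}.$$

By the definition of $\mathbf v^{(a)}$, the corresponding constraint in $E_j$ reads $X_j\ge\mathbb E_{\theta_j}L_I(\theta_j)$.

Each $L_I$ is bounded, and $L_I\le(k-1)Mb=B$. Jensen's inequality and the monotonicity of $G$ therefore give

$$\mathbb E_{\theta_j}G\Big(\max_{I\ni j}L_I(\theta_j)\Big)\ge G\Big(\mathbb E_{\theta_j}\max_{I\ni j}L_I(\theta_j)\Big)\ge G\Big(\max_{I\ni j}\mathbb E_{\theta_j}L_I(\theta_j)\Big).$$

The outer terms are the conditional probabilities that some constraint containing $j$ fails in $E_{j-1}$ and in $E_j$, respectively. This proves (4).

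**Step 2: introducing new marks.** Let $\mathbf w\in\mathbf V$ be constant. Take the marks to be uniform on $[0,1]$, and define $\mathbf w^\circ$ by

$$w^\circ_a(\theta_1,\dots,\theta_k)=w_{r(a)},$$

where $r(a)$ is the rank of $\theta_a$ among $\theta_1,\dots,\theta_k$. Ties have probability zero and are broken by index.

Let $\pi$ sort the marks, so that $\theta_{\pi(1)}<\dots<\theta_{\pi(N)}$. The constraints of $\mathbf w^\circ$ on $\mathbf X$ are exactly those of $\mathbf w$ on $(X_{\pi(1)},\dots,X_{\pi(N)})$. This vector has the law of $\mathbf X$, because $\pi$ is independent of $\mathbf X$. With (4), we obtain

$$p(\mathbf w)=p(\mathbf w^\circ)\le p(T\mathbf w^\circ). \tag{5}$$

By (3), $T\mathbf w^\circ$ is a linear combination of all the permutations of $\mathbf w$, with strictly positive coefficients.

**Step 3: equal weights are optimal.** On constant vectors, $p$ is invariant under positive scaling. It is also upper semi-continuous, by Fatou's lemma, since the constraints are closed conditions. Its maximizers over the compact set $\{\mathbf w\in\mathbf V:\mathbf e^\top\mathbf w=1\}$ thus form a nonempty compact set. Choose a maximizer $\mathbf w$ of least Euclidean norm.

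By (5), the normalization of $T\mathbf w^\circ$ is also a maximizer. It is a convex combination of all permutations of $\mathbf w$ with positive coefficients. Its norm is therefore strictly smaller than that of $\mathbf w$, unless these permutations coincide. Hence $\mathbf w=\mathbf e/k$, and (4) gives $p(\mathbf v)\le p(T\mathbf v)\le p(\mathbf e)$. □

We now prove the theorem in three cases of increasing generality.

**Case 1: $h$ is bounded and vanishes below some $-b<0$, and all weights are positive.** Since the rule takes finitely many values, we can choose $M$ so that they all lie in $\mathbf V$. Condition on the number $N$ of points of $\Pi$ in $[-b,B]$. Listed in random order, these points are i.i.d. with density proportional to $h$, and have independent uniform marks in $[m]$.

The conditional probability of passing $\mathbf v$ is at most $p(\mathbf v)$. The conditional probability of passing $\mathbf e$ equals $p(\mathbf e)$, because any $k$ points that include one above $B$ have a positive sum. Lemma 3 completes this case.

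**Case 2: $h$ is as in Case 1, and zero weights are allowed.** Let $c$ and $C$ be the smallest positive weight and the largest weight of $\mathbf v$. Consider the weighted sums in Definition 2. If such a sum is at most $1$, then all its points with positive weight lie in $[-b,(1+kCb)/c]$.

This interval almost surely contains finitely many points, and given their number and marks, their positions have a joint density. Almost surely, then, the sums take only finitely many values in $(-\infty,1]$, and none of these values is zero.

Consequently, on the event that $\Pi$ passes $\mathbf v$, the sums almost surely have a positive infimum. Replacing $\mathbf v$ by $\mathbf v+\eta\mathbf e$ lowers each sum by at most $\eta kb$. So $\Pi$ also passes $\mathbf v+\eta\mathbf e$ for all sufficiently small $\eta>0$. Fatou's lemma and Case 1 yield

$$\mathbb P[\Pi\text{ passes }\mathbf v]\le\liminf_{\eta\downarrow0}\mathbb P[\Pi\text{ passes }\mathbf v+\eta\mathbf e]\le\mathbb P[\Pi\text{ passes }\mathbf e].$$

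**Case 3: general $h$.** Let $h_l=\min\{h,l\}$ on $[-l,\infty)$ and $h_l=0$ elsewhere. Each $h_l$ is non-decreasing. Restricting the planar processes to the region under $h_l$ gives processes $\Pi^l$ that increase to $\Pi$. By Case 2,

$$\mathbb P[\Pi\text{ passes }\mathbf v]\le\mathbb P[\Pi^l\text{ passes }\mathbf v]\le\mathbb P[\Pi^l\text{ passes }\mathbf e].$$

Any $k$ points of $\Pi$ belong to some $\Pi^l$. Hence the last probability decreases to $\mathbb P[\Pi\text{ passes }\mathbf e]$. □

### 5.2 Proof of Theorem 2

Inequality (2) is trivial for $t<0$ and for $t\ge1$. Otherwise choose $k\in[n]$ with $(k-1)/n\le t<k/n$. Then $\{\rho\le t\}\subseteq\{\rho<k/n\}$ and $\{\overline\rho\le t\}=\{\overline\rho<k/n\}$.

**Step 1: embedding.** Let $h$ be the hazard rate, extended by $+\infty$ on $\{F=1\}$. Then $\exp(-\int_{-\infty}^sh)=1-F(s)$. Each $\Pi_j$ thus almost surely has a least point $U_j$, and $\mathbf U$ has the law of $\mathbf u$. Lemma 1 gives

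$$\mathbb P[\rho(\mathbf u)\le t]\le\mathbb P[D].$$

If $\Pi$ passes $\mathbf e$, then any $k$ of the points $\tilde U_1,\dots,\tilde U_n$ have a nonnegative sum. So (1) gives

$$\mathbb P[\Pi\text{ passes }\mathbf e]\le\mathbb P[\overline\rho(\mathbf u)\le t].$$

**Step 2: correlation.** We use the Harris–FKG inequality for Poisson processes [6, Theorem 20.4]: if two events are preserved under deletion of points, then the probability of their intersection is at least the product of their probabilities.

Each $A_i$ is such an event. So is $D$, when it is written as the requirement that $\sum_{j\in S}w_j^Sx_j\ge0$ for all transversals $S$ and all choices $x_j\in\Pi_j$. Repeated use of the inequality, followed by Lemma 2, gives

$$\mathbb P[D]\prod_{i=1}^n\mathbb P[A_i]\le\mathbb P[\Pi\text{ passes }\mathbf e].$$

**Step 3: the probability of $A_i$.** Let $Y=\tilde U_i$, and let $Y'$ be an independent copy. If $Y\ge0$, then $A_i$ holds. Given $Y=y<0$, the other points of the goal form a Poisson process on $(y,\infty)$ with intensity $|\mathcal G_i|h$. The event $A_i$ fails precisely when one of them lies below $-y$. This has probability

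$$1-\frac{\mathbb P[Y'>-y]}{\mathbb P[Y'>y]}=\frac{\mathbb P[|Y'|<-y]}{\mathbb P[Y'>y]}\le2\,\mathbb P[|Y'|<-y],$$

where we used $q_i\le1/2$. By symmetry between $Y$ and $Y'$,

$$1-\mathbb P[A_i]\le2\,\mathbb P[Y<-|Y'|]=\mathbb P[Y+Y'<0]=\epsilon_i.$$

Steps 1–3 prove (2).

**Step 4: log-concave densities.** A log-concave density has log-concave distribution and survival functions [10]. Hence $h$ is non-decreasing. Moreover, the density $|\mathcal G_i|f(1-F)^{|\mathcal G_i|-1}$ of $Y$ is log-concave, and so is its distribution function $F_i$. Thus $Y+Y'<0$ implies

$$F_i(Y)F_i(Y')\le F_i\big((Y+Y')/2\big)^2\le q_i^2.$$

The left side is a product of two independent uniform variables on $[0,1]$. Such a product is at most $s\in(0,1]$ with probability $s(1+\ln(1/s))$. Taking $s=q_i^2$ finishes the proof, the case $q_i=0$ being trivial. □

### 5.3 Proof of Theorem 3

Write $W=\{\mathbf y\in\mathbb R^k:\mathbf e^\top\mathbf y\ge0\}$, and note that $\max_ay_a\ge0$ on $W$. We first show that

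$$\int_W\kappa^{\nu(\mathbf y)}e^{-s\max_ay_a}\,d\mathbf y=\frac{k!\,Q_k(\kappa)}{s^k}\qquad\forall s>0. \tag{6}$$

Expand

$$\kappa^{\nu(\mathbf y)}=\sum_{J\subseteq[k]}(\kappa-1)^{|J|}\,\mathbf 1[y_a<0\ \forall a\in J].$$

For $t>0$, the set $\{\mathbf y\in W:\mathbf y\le t\mathbf e,\ y_a<0\ \forall a\in J\}$ is, up to its boundary, a simplex of volume $t^k(k-|J|)^k/k!$. So the integral of $\kappa^{\nu(\mathbf y)}$ over $W\cap\{\mathbf y\le t\mathbf e\}$ is $t^kQ_k(\kappa)$. Integrating against $se^{-st}dt$ gives (6).

**Claim 1** Fix $b>0$. Let $h$ equal $0$ on $(-\infty,-b)$, $\kappa$ on $[-b,0)$ and $1$ on $[0,\infty)$. It is non-decreasing because $\kappa\le1$. Its integral $H(x)=\int_{-\infty}^xh$ equals $\kappa b+x$ for $x\ge0$.

The least point $U_i$ has density $h(x)e^{-H(x)}$. Given $U_i=x$, the event $A_i$ has probability $1$ if $x\ge0$, and $e^{H(x)-H(-x)}$ if $x<0$. In both cases,

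$$\mathbb P[A_i,\ U_i\in dx]=h(x)e^{-H(|x|)}dx=e^{-\kappa b}h(x)e^{-|x|}dx.$$

Let $K=\{\rho<k/n\}$. By Lemma 1 and the independence of the processes,

$$\mathbb P[D\cap A_1\cap\dots\cap A_n]\ge e^{-n\kappa b}\int_{K\cap[-b,\infty)^n}\kappa^{\nu(\mathbf x)}e^{-\|\mathbf x\|_1}\,d\mathbf x. \tag{7}$$

The process $\Pi$ has intensity $nh$. Its $k$ smallest points, listed in random order, have density

$$\frac{n^k}{k!}\,e^{-nH(\max_ay_a)}\prod_{a=1}^kh(y_a).$$

The process passes $\mathbf e$ exactly when this vector lies in $W$. By (6),

$$\mathbb P[\Pi\text{ passes }\mathbf e]\le e^{-n\kappa b}\,\frac{n^k}{k!}\int_W\kappa^{\nu(\mathbf y)}e^{-n\max_ay_a}\,d\mathbf y=e^{-n\kappa b}Q_k(\kappa). \tag{8}$$

Combine (7) and (8) using Lemma 2, cancel $e^{-n\kappa b}$, and let $b\to\infty$. We obtain

$$\int_K\kappa^{\nu(\mathbf x)}e^{-\|\mathbf x\|_1}d\mathbf x\le Q_k(\kappa).$$

Since $\mathbf u$ has density $(1-q)^n\kappa^{\nu(\mathbf x)}e^{-\|\mathbf x\|_1}$, Claim 1 follows.

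**Claim 2** For i.i.d. premia with density $f$ and distribution function $F$, summing over the possible positions of the $k$ smallest premia gives

$$\mathbb P[\overline\rho(\mathbf u)<k/n]=\binom nk\int_W\big(1-F(\max_ay_a)\big)^{n-k}\prod_{a=1}^kf(y_a)\,d\mathbf y. \tag{9}$$

In our case, the integrand is $(1-q)^n\kappa^{\nu(\mathbf y)}\exp\big(-\|\mathbf y\|_1-(n-k)\max_ay_a\big)$. On $W$ we have

$$\|\mathbf y\|_1\le2\sum_a\max\{y_a,0\}\le2k\max_ay_a.$$

Using (6) with $s=n+k$, we conclude that

$$\frac{\mathbb P[\overline\rho(\mathbf u)<k/n]}{(1-q)^nQ_k(\kappa)}\ge\prod_{j=0}^{k-1}\frac{n-j}{n+k}\ge1-\sum_{j=0}^{k-1}\frac{k+j}{n+k}\ge1-\frac{3k^2}{2n}.\qquad\square$$

*Remark* For standard Gaussian premia and fixed $k$, substitute $\mathbf y=\mathbf z/(2nf(0))$ in (9). Fatou's lemma and (6) give $\liminf_{n}2^n\,\mathbb P[\overline\rho(\mathbf u)<k/n]\ge k^k/k!$, as used in Sect. 4.3.

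## 6 Conclusion

We compared the minimal coherent loss with all quasi-convex upper bounds on the goal miss, by the probability with which they certify a given number of misses. For Poisson processes with non-decreasing intensity, equal weights are exactly optimal. As a result, the coherent loss is asymptotically optimal for i.i.d. log-concave premia when $k=o(\sqrt{n/\ln n})$, and for Laplace premia when $k=o(\sqrt n)$. In the latter case the sharp dimension-free constant is $k^k/k!$.

Our results concern disjoint goals and the premia of a fixed decision. They do not cover overlapping goals, or a decision optimized on the same sample. It also remains open whether $e^{k-1}$ can be replaced by $k^k/k!$ in Proposition 1, which would extend Corollary 2 to the cube and the Euclidean ball.
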